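# Selecting the Best Quantum Link at Optimal Cost for Every Bounce Set

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two quantum nodes joined by several noisy links want to find the link of highest fidelity by network benchmarking, using as few bounces as possible. We determine the cost of this task for an arbitrary set of permitted bounce numbers, when each link has its own unknown state preparation and measurement (SPAM) constant. Our algorithm, CertiLink, errs with probability at most $\delta$. Its expected cost is $T^*\ln(1/\delta)$ plus an explicit lower-order remainder, and no algorithm has a smaller coefficient than $T^*$. For every $\delta\le0.1$, the cost also matches an instance-wise lower bound up to a constant factor and one iterated-logarithm term, which is unavoidable even for two links. The constants do not grow when longer sequences are added to the bounce set. If all bounce numbers are permitted and the links have comparable infidelities, the instance-wise lower bound extends to protocols with entangled probes and perfect quantum memory. All guarantees are non-asymptotic.**

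***Index Terms*—Quantum Networks, Link Selection, Network Benchmarking, Instance Optimality**

## I. Introduction

The quality of an entanglement link has to be measured before the link can be trusted, and measuring it consumes entanglement. Network benchmarking [2] does so by bouncing a qubit $m$ times across the link. The resulting signal has mean $Ap^{2m}$, where $p$ determines the fidelity and $A$ absorbs the SPAM errors.

Liu, Li, Wang and Lui [1] treated the choice among $L$ links as best arm identification. Let $p_1$ be the largest parameter, $\Delta_i=p_1-p_i$, and $\mathcal M$ the set of bounce numbers. Their main theorem bounds the cost of their algorithm LinkSelFiE by

$$O\Big(\sum_i\frac{C_{\mathcal M}}{\Delta_i^2}\ln\Big(\frac L\delta\ln\frac4{\Delta_i}\Big)\Big)\sum_{m\in\mathcal M}m ,\tag{1}$$

where $C_{\mathcal M}$ comes from a linearized regression. This bound charges every link for every bounce number, for a union bound over the links, and for a union bound over the phases. No lower bound accompanies it.

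We replace (1) by

$$T^*\ln\frac1\delta+O\Big(H\ln^{3/4}\frac1\delta+H\cdot\mathrm{Ent}+h_2\ln\ln(16h_2)\Big),\qquad h_i=\min_{m\in\mathcal M}\frac{m}{(p_1^{2m}-p_i^{2m})^2}.$$

Here link 2 is the runner-up, $H=\sum_{i\ne1}h_i$, and $T^*=\Theta(H)$ is the value of an allocation problem. The quantity $\mathrm{Ent}\le\ln L$ is an analogue of the gap entropy of Chen and Li [3].

For Gaussian bandits, the gap-entropy conjecture was recently proved up to constant factors [5], [6], and we build on ideas from that line of work. Those theorems do not cover benchmarking. A link offers up to infinitely many experiments at different prices, the most useful experiment depends on the unknown fidelity, and every experiment is confounded by $A$. They also do not give the leading constant.

Our contributions are the following.

- We construct an estimator that competes with the best bounce number in any set $\mathcal M$, with no logarithmic loss and no linearization.
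- We give one algorithm that attains both the exact leading constant and the optimal entropy term.
- We prove lower bounds for the leading term, the entropy term and the iterated logarithm, and a lower bound for general quantum protocols.

Section II gives background and Section III the model. Section IV presents the algorithm and the theorems, and Section V compares bounds. Section VI discusses earlier work and Section VII concludes. Proofs are in the Appendix.

## II. Background

### A. Network Benchmarking

Random Clifford gates turn a memoryless noisy qubit link into a depolarizing channel with some parameter $p$ and average fidelity $(1+p)/2$. A *shot* of length $m$ prepares a qubit, bounces it $m$ times with fresh random gates, undoes the gates, and measures. A random final flip removes the constant offset of the signal [2]. Multiplying the $\pm1$ measurement result by the sign of this flip gives an outcome $X\in\{-1,1\}$ with mean $Ap^{2m}$. As in [1], the shot costs $m$ bounces.

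### B. Two Standard Tools

*Change of measure* [7, Lemma 1]. Let an adaptive experiment have laws $P$ and $Q$ under two instances, with finite expected length under $P$. Let $\mathcal K$ be the $P$-expectation of the sum of the Kullback–Leibler divergences of its observations. For every event $E$ on which the experiment stops,

$$\mathcal K\ge\mathrm{kl}(P(E),Q(E)).\tag{2}$$

The binary divergence satisfies $\mathrm{kl}(x,y)\ge2(x-y)^2$ and $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$. It is at least $\ln(1/(2.4\delta))$ when $y\le\delta\le1-\delta\le x$.

*Dudley's inequality* [8, Theorem 8.1.6]. Let $Y$ be a continuous process on a metric space with metric $\rho$ and covering numbers $\mathcal N(\varepsilon)$. Suppose $Y(\xi)-Y(\xi')$ is centered and sub-Gaussian with variance proxy $\sigma^2\rho(\xi,\xi')^2$. With probability at least $1-2e^{-u^2}$,

$$\sup_{\xi,\xi'}|Y(\xi)-Y(\xi')|\le C\sigma\Big(\int_0^\infty\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon+u\cdot\mathrm{diam}\Big).\tag{3}$$

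## III. Model

### A. Problem Definition

Fix a finite or infinite set $\mathcal M$ of positive integers, with two smallest elements $m_1<m_2$. Link $i\in\mathcal L=\{1,\dots,L\}$ has an unknown parameter

$$\theta_i=(A_i,p_i)\in\Theta=[A_{\min},A_{\max}]\times[p_{\min},1],$$

where $0<A_{\min}\le A_{\max}<1$ and $0<p_{\min}<1$ are known. Write $\mu_m(\theta)=Ap^{2m}$. At each step, an algorithm picks a link $i$ and a length $m\in\mathcal M$. It pays $m$ and observes an independent sign with mean $\mu_m(\theta_i)$. Classical computation is free.

For the analysis, label the links so that $p_1>p_2\ge\dots\ge p_L$. An algorithm is *$\delta$-correct* if, on every instance with a unique best link, it stops almost surely and returns that link with probability at least $1-\delta$. Throughout, $\delta\le0.1$ and $\ell=\ln(1/\delta)$.

The letter $C$ denotes constants that depend only on $A_{\min}$, $A_{\max}$, $p_{\min}$ and $m_2$, as do the constants hidden in $\asymp$. In particular, they are the same for all bounce sets containing 1 and 2.

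**Motivating Example.** Take $p_1=0.999$ and $p_2=0.998$. The ratio $m/(p_1^{2m}-p_2^{2m})^2$ measures the cost of separating the links with shots of length $m$. It is about $250{,}000$ at $m=1$ and about $4{,}000$ at $m=175$, and it grows without bound as $m\to\infty$. A good algorithm must find a suitable length without knowing the fidelities.

### B. Bandit Formulation

**Gaps.** Define

$$D(p,p')=\sup_{m\in\mathcal M}\frac{(p^{2m}-p'^{\,2m})_+}{\sqrt m},\qquad \rho(\theta,\theta')=\max\{|A-A'|,D(p,p'),D(p',p)\}.$$

The function $D$ vanishes exactly when $p\le p'$, is nondecreasing in $p$, and satisfies $D(p,p'')\le D(p,p')+D(p',p'')$. Hence $\rho$ is a metric on $\Theta$, and it is bounded by 1.

Let $g_i=D(p_1,p_i)$, so that $h_i=g_i^{-2}$ for $i\ne1$. The *scale* of link $i\ne1$ is the integer $k_i\ge0$ with $2^{-k_i-1}<g_i\le2^{-k_i}$, and we set $k_1=\infty$. Summing over occupied finite scales, put

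$$H_k=\sum_{i:k_i=k}h_i,\qquad \mathrm{Ent}=\sum_k\frac{H_k}H\ln\frac H{H_k},\qquad \Phi=H(1+\mathrm{Ent})+h_2\ln\ln(16h_2).$$

**Allocations.** Let $d(u,v)$ be the divergence between signs with means $u,v\in[0,A_{\max}]$. Then $(u-v)^2/2\le d(u,v)\le C(u-v)^2$. A *design* is a nonnegative vector $w=(w_m)_{m\in\mathcal M}$ with finite cost $|w|=\sum_m mw_m$. Let

$$K_w(\theta,\xi)=\sum_mw_m\,d(\mu_m(\theta),\mu_m(\xi)).$$

For $m\in\mathcal M$, the definition of $\rho$ gives

$$|\mu_m(\theta)-\mu_m(\xi)|\le2\sqrt m\,\rho(\theta,\xi),\qquad K_w(\theta,\xi)\le C|w|\,\rho(\theta,\xi)^2.\tag{4}$$

Writing $p(\xi)$ for the second coordinate of $\xi$, define

$$I(w,w';\theta,\theta')=\inf\{K_w(\theta,\xi)+K_{w'}(\theta',\xi'):\ \xi,\xi'\in\Theta,\ p(\xi)\le p(\xi')\}.$$

An *allocation* assigns a design $w_i$ to each link. It is *feasible* if $I(w_1,w_i;\theta_1,\theta_i)\ge1$ for all $i\ne1$. The *characteristic cost* $T^*$ is the infimum of $\sum_i|w_i|$ over feasible allocations. It is the counterpart of the characteristic time of [9]. Note that the alternatives $\xi,\xi'$ may change the SPAM constants as well as the fidelities.

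## IV. Algorithms

### A. Algorithm Design

CertiLink first finds a candidate at modest confidence. It then spends most of its bounces on one test of that candidate.

Both stages use an estimator $\mathtt{Est}(i,\varepsilon,\alpha)$, constructed in Appendix A, which returns $\hat\theta_i=(\hat A_i,\hat p_i)\in\Theta$. We call $\alpha$ the *level* of the call, and we call the result *accurate* if $\rho(\hat\theta_i,\theta_i)\le\varepsilon$.

The first stage guesses a budget $B$ by doubling. Following [4], [5], each phase receives an error allowance proportional to its share of $B$. A pilot run screens each guess, so that hopeless guesses rarely use up any of the allowance.

**Algorithm 1: Search for a candidate**

$\mathtt{Eliminate}(\mathcal S,B,\beta,t)$. For phases $s=0,1,\dots$, while $|\mathcal S|>1$:

1. Set $n=|\mathcal S|$, $W=n4^s$ and $\alpha=\frac\beta{256}\min\{1,W/B\}$. Add the *charge* $W\ln(1/\alpha)+4^s\ln t$ to a running total. Abort if the total exceeds $B$.
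2. Choose a *reference* $z\in\mathcal S$ by median elimination with accuracy $2^{-s}$ and failure probability $1/64$ (Appendix C). The other links of $\mathcal S$ are *challengers*.
3. Compute $\hat\theta_z=\mathtt{Est}(z,2^{-s},\alpha t^{-2})$.
4. In rounds $q=1,2,\dots$, compute $\hat\theta_i=\mathtt{Est}(i,2^{-s},\alpha t^{-16/n}2^{-q})$ for each challenger $i$. If $D(\hat p_z,\hat p_i)>3\cdot2^{-s}$, remove $i$ and set $s_i=s$. End the phase when no challenger is left, or when more than half of the round's challengers survive.

Return the surviving link $c$ and the exit phases $(s_i)_{i\ne c}$.

$\mathtt{Search}(\mathcal S,\beta)$. Set $j=0$. For $t=1,2,\dots$:

1. Run the *pilot* $\mathtt{Eliminate}(\mathcal S,2^t,1,t)$. If it aborts, go to the next $t$.
2. Increase $j$ by one and run the *confirmation* $\mathtt{Eliminate}(\mathcal S,2^t,\beta/j^2,1)$. If it does not abort, return its output.

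Every run starts from the full input set and uses fresh shots.

The second stage estimates the optimal allocation and applies a split likelihood-ratio test [12]. It does not need all estimates to be accurate at once, which is how it avoids a factor $\ln L$. The constant $C_1$ and the rounding rule come from Lemma 2 below. The constants $C_2$ and $\ell_0$ are chosen sufficiently large, in that order.

**Algorithm 2: $\mathtt{Certify}(c,(s_i)_{i\ne c})$**

Set $\gamma=\ell^{-1/4}$, $R=\ell^{1/6}$ and $\ell'=\ell+C_2\ell^{3/4}$. Set $r_i=2^{-s_i}$ for $i\ne c$, then $\hat H=\sum_{i\ne c}r_i^{-2}$ and $r_c=\hat H^{-1/2}$.

1. For every link, compute $\hat\theta_i=\mathtt{Est}(i,\gamma r_i/8,1/\ell)$. Let $G=\{i:D(\hat p_c,\hat p_i)\ge r_i/2\}$.
2. Let $\hat T$ be the characteristic cost of the estimated instance on $G\cup\{c\}$. Choose an allocation that is feasible for this instance, costs at most $(1+\gamma)\hat T$, and has $|w_i|\le4C_1r_i^{-2}$ for $i\in G$.
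3. For every link, let $\mathcal B_i\subseteq\Theta$ be the closed $\rho$-ball of radius $Rr_i$ around $\mathtt{Est}(i,Rr_i,\delta/8)$.
4. For $i\in G\cup\{c\}$, round $\ell'w_i$ to an integer design $n_i$ and take the shots it prescribes. Summing over these shots $(m,X)$, set
$$Z_i(\xi)=\sum\ln\frac{1+X\mu_m(\hat\theta_i)}{1+X\mu_m(\xi)}.$$
5. Discard $i\in G$ if $Z_c(\xi)+Z_i(\xi')\ge\ln(8/\delta)$ for all $\xi\in\mathcal B_c$ and $\xi'\in\mathcal B_i$ with $p(\xi)\le p(\xi')$. Return the set $\mathcal S'$ of all links not discarded.

**Algorithm 3: CertiLink**

If $\ell<\ell_0$, run $\mathtt{Search}(\mathcal L,\delta)$. Otherwise run two independent branches and return the first answer.

- The *main branch* runs $\mathtt{Search}(\mathcal L,1/\ell)$, passes the result to $\mathtt{Certify}$, and answers with $\mathtt{Search}(\mathcal S',\delta/8)$.
- The *backup branch* answers with $\mathtt{Search}(\mathcal L,\delta/2)$.

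A bounce advances the main clock by 1 or the backup clock by $1/\gamma$. Of the two pending shots, the one that would finish earlier on its own clock is executed. The backup limits the cost when the candidate is wrong, like the parallel simulation in [14].

### B. Theoretical Analysis

We begin with the estimator and with three properties of allocations.

**Lemma 1 (Estimation).** *For $\varepsilon>0$ and $0<\alpha\le1/2$, the call $\mathtt{Est}(i,\varepsilon,\alpha)$ always uses at most $C\varepsilon^{-2}\ln(1/\alpha)$ bounces and is accurate with probability at least $1-\alpha$. Moreover, every $\rho$-ball in $\Theta$ can be covered by $C$ balls of half its radius.*

**Lemma 2 (Allocations).** *There is a constant $C_1$ such that the following hold on every instance.*

*(a) For each $i\ne1$, there are designs with $I(w,w';\theta_1,\theta_i)\ge1$ and $|w|+|w'|\le C_1h_i$. We have $H/C\le T^*\le C_1H$. Any feasible allocation can be changed, at no extra cost, into a feasible one with $|w_i|\le C_1h_i$ for all $i\ne1$.*

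*(b) Suppose $I(w,w';\theta,\theta')\ge1$, and both $\sqrt{|w|}\,\rho(\theta,\hat\theta)$ and $\sqrt{|w'|}\,\rho(\theta',\hat\theta')$ are at most $\varepsilon$. Then $I(w,w';\hat\theta,\hat\theta')\ge1-C\varepsilon$.*

*(c) Every design $w$ can be rounded to an integer design $n$ with $|n|\le|w|$ and $K_n\ge K_w-C$ on $\Theta^2$.*

The next two lemmas describe the two stages.

**Lemma 3 (Search).** *For $0<\beta\le1/2$, $\mathtt{Search}(\mathcal L,\beta)$ stops almost surely and has these properties.*

*(a) $\Pr[c\ne1]\le\beta$, and $\Pr[i\ne c,\ s_i\le k_i]\le\beta$ for each $i$.*

*(b) Its expected cost is at most $C(H\ln(1/\beta)+\Phi)$.*

*(c) $\mathbb E[\hat H\,\mathbf 1\{c=1\}]\le CH\ln(2+\ln(1/\beta)+\Phi/H)$.*

**Lemma 4 (Certification).** *Let $\ell\ge\ell_0$ and fix any input to $\mathtt{Certify}$.*

*(a) Link 1 is discarded with probability at most $3\delta/8$.*

*(b) If $c=1$, the expected cost is at most $T^*\ell+CH\ell^{3/4}+C\hat H\ell^{2/3}$.*

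*(c) If $c=1$ and $s_i>k_i$, then $\Pr[i\in\mathcal S']\le8/\ell$.*

Together, they give the main result.

**Theorem 1 (Cost of CertiLink).** *For every bounce set $\mathcal M$ and every $\delta\le0.1$, CertiLink is $\delta$-correct. On every instance,*

$$\mathbb E[\mathrm{Cost}]\le T^*\ell+C\big(H\ell^{3/4}+H\cdot\mathrm{Ent}+h_2\ln\ln(16h_2)\big).$$

**Theorem 2 (Lower Bounds).** *Every $\delta$-correct algorithm satisfies (a)–(c).*

*(a) On every instance, $\mathbb E[\mathrm{Cost}]\ge T^*(\ell-\ln2.4)$.*

*(b) Take any instance, keep each $A_i$ on its link, and permute $p_1,\dots,p_L$ uniformly at random. Then $\mathbb E[\mathrm{Cost}]\ge H(\ell+\mathrm{Ent})/C$.*

*(c) There is a sequence of two-link instances with $h_2\to\infty$ on which $\mathbb E[\mathrm{Cost}]\ge h_2\ln\ln(16h_2)/C$.*

*(d) Consider any protocol that is $\delta$-correct for depolarizing links, chooses a link classically for each transmitted qubit, and otherwise uses arbitrary noiseless quantum operations, memory and entanglement. Suppose $1-p_L\le\nu(1-p_1)$. Under a uniformly random labeling, it transmits at least $H(\ell+\mathrm{Ent})/(C\nu)$ qubits in expectation, where $H$ and $\mathrm{Ent}$ are computed for $\mathcal M=\mathbb N^+$.*

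For consecutive bounce numbers, the complexity has a closed form.

**Corollary 1.** *Let $\mathcal M=\{1,\dots,M\}$ with $2\le M\le\infty$. Uniformly in $M$, we have $D(p,p')^2\asymp(p-p')^2/(1-p'+1/M)$ for $p>p'$. Hence*

$$T^*\asymp H\asymp\sum_{i\ne1}\frac{1-p_i+1/M}{\Delta_i^2}.$$

**Remark 1 (Fidelity estimation).** One further call of $\mathtt{Est}$ on the selected link, with accuracy $\varepsilon$ and level $\delta$, costs at most $C\varepsilon^{-2}\ell$. With probability at least $1-\delta$, it gives the fidelity within $C\varepsilon$. In the setting of Corollary 1, the error is at most $C(\varepsilon\sqrt{1-p+1/M}+\varepsilon^2)$.

**Remark 2 (Other readouts).** Suppose a shot returns any $Y\in[-1,1]$ with mean $Ap^{2m}$, where $A\in[A_{\min},1]$. Drawing a sign with mean $Y/2$ reduces this to our model. So the upper bound $C(H\ell+\Phi)$ also covers survival bits and perfect SPAM. The exact constant and Theorem 2(a)–(c) are claimed only for the model of Section III.

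## V. Performance Comparison

This comparison is analytical. We ran no simulations and did not optimize the constants in the remainder. Bound (1) is proved on an event of probability $1-\delta$, while Theorem 1 bounds the expectation over all runs.

Taking $m=m_1$ shows that $h_i\le C/\Delta_i^2$. Since $\mathrm{Ent}\le\ln L$, our bound is never of larger order than (1) for a fixed bounce set. It can be much smaller. For $p_1=1-r$ and $p_2=\dots=p_L=1-2r$ with small $r$, we have $\mathrm{Ent}=0$ and the following orders.

| Algorithm | Bounce set | Cost bound |
|---|---|---|
| LinkSelFiE | fixed, finite | $r^{-2}L\,(\ell+\ln L+\ln\ln(1/r))$ |
| CertiLink | the same set | $r^{-2}(L\ell+\ln\ln(1/r))$ |
| CertiLink | $\{1,\dots,M\}$, $M\ge1/r$ | $r^{-1}(L\ell+\ln\ln(1/r))$ |

By Theorem 2(d), entangled probes and quantum memory cannot improve the term $L\ell/r$ by more than a constant factor.

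On any instance, Theorems 1 and 2(a) bound the ratio between the expected cost of CertiLink and that of any $\delta$-correct algorithm by

$$1+C\Big(\ell^{-1/4}+\frac{\mathrm{Ent}+(h_2/H)\ln\ln(16h_2)}{\ell}\Big).$$

This holds even against an algorithm designed for that instance. The ratio can tend to 1 while the number of links grows arbitrarily fast.

## VI. Related Work

Network benchmarking is due to Helsen and Wehner [2]. Bandit methods were applied to it for link selection in [1], for inter-domain routing in [15], and for paths with shared links in [16]. The analyses in [1] and [16] treat a sweep through a fixed bounce set as one sample. For a single device, Harper et al. [10] obtained multiplicative precision by searching for a sequence length near the inverse error rate, and Kwiatkowski et al. [17] optimized benchmarking designs. Lemma 1 uses the idea of [10], adapted to arbitrary sets of lengths and to a hard limit on bounces. Simulating a depolarizing channel by a coin, as in Theorem 2(d), is a standard device in channel estimation [23].

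In classical bandits, median elimination [11] was used in [18] to remove the factor $\ln L$. The iterated-logarithm barrier goes back to Farrell [19]. Gap entropy was proposed in [3] and nearly attained in [4]. The conjecture was proved by Aronow, Kallus and Lopatto [5] and by Yao, Zhao and Zhou [6]. These are the closest results to ours. The proof of Lemma 3 uses the division into hard and easy arms found in [5]. The proof of Theorem 2(b) carries the common reference law of [5] over to the metric $\rho$.

Exact asymptotic constants are attained by Track-and-Stop [9] and by cost-aware methods with finitely many actions [20], [21]. Finite-confidence bounds for asymptotically optimal bandit algorithms appear in [22], with extra terms polynomial in the number of arms. Our second stage combines the explore-then-verify scheme of [13] with the test of [12]. Its analysis is uniform over the number of links, the SPAM constants and the bounce set.

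## VII. Conclusion

For every bounce set, link selection costs $T^*\ln(1/\delta)$ to first order. At every confidence level $\delta\le0.1$ it costs $\Theta(H(\ln(1/\delta)+\mathrm{Ent}))$ under a random labeling, up to a two-link adaptation term. One algorithm attains both bounds. We do not claim that the exponent $3/4$ in the remainder is optimal, and we leave open the exact cost under perfect SPAM.

## Appendix

### A. Proof of Lemma 1 and Corollary 1

For $p\ge p'$, put $\lambda=-2\ln p$ and $\lambda'=-2\ln p'$. Then

$$\frac{p^{2m}-p'^{\,2m}}{\sqrt m}=\int_\lambda^{\lambda'}\phi_m(u)\,du,\qquad\phi_m(u)=\sqrt m\,e^{-um}.\tag{5}$$

**Reduction.** If $\varepsilon\ge1$, return any point without taking shots. Otherwise it suffices, for $N\ge m_2$, to reach error $C/\sqrt N$ with probability $3/4$ at cost $CN$. Indeed, repeat such a procedure $O(\ln(1/\alpha))$ times with error $\varepsilon/3$, and return an estimate within $2\varepsilon/3$ of more than half of the estimates. By Hoeffding's inequality, with probability $1-\alpha$ more than half are within $\varepsilon/3$ of $\theta$. In that case the choice exists and is accurate. Whenever a prescribed choice does not exist, return any point.

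**Locating the decay.** Let $\eta=A_{\min}p_{\min}^{2m_1}/10$. Form a grid from the smallest element of each nonempty set $\mathcal M\cap[1,N]\cap[2^j,2^{j+1})$. At each grid point $m$, average $\lceil C_0\sqrt{N/m}\rceil$ shots to get $y_m$.

The sum of $\sqrt{m/N}$ over the grid is bounded by an absolute constant. So the cost is at most $CN$. For a large constant $C_0$, Chebyshev's inequality gives, with probability at least $7/8$,

$$|\mu_m(\theta)-y_m|\le\eta\quad\text{at all grid points.}\tag{6}$$

Let $m^+$ be the first grid point with $y_m\le4\eta$, and let $m^-$ be its predecessor. Under (6), $m^+\ne m_1$. If there is no such point, let $m^-$ be the last grid point and omit $m^+$ below. Every parameter $(A,p)\in\Theta$ satisfying (6) has

$$p^{2m^-}\ge3\eta,\qquad p^{2m^+}\le5\eta/A_{\min}\le1/2.\tag{7}$$

**Refining.** For each $m\in\{m_1,m_2,m^-,m^+\}$, average $\lceil N/m\rceil$ fresh shots to get $y'_m$. This costs at most $8N$. By Chebyshev's inequality, with probability at least $8/9$,

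$$|\mu_m(\theta)-y'_m|\le6\sqrt{m/N}\quad\text{at all these lengths.}\tag{8}$$

Return any $\hat\theta\in\Theta$ satisfying (6) and (8).

With probability at least $3/4$, the true $\theta$ satisfies both. The number $\ln A$ is a fixed linear combination of $\ln\mu_{m_1}$ and $\ln\mu_{m_2}$, and these two means are bounded below on $\Theta$. So $|\hat A-A|\le C/\sqrt N$. It then follows from (8) that

$$|\hat p^{2m}-p^{2m}|/\sqrt m\le C/\sqrt N\tag{9}$$

for $m=m^\pm$.

Inequality (9) is trivial for $m>N$. Every other $m\in\mathcal M$ has $m<2m^-$ or $m\ge m^+$. Let $u$ lie between $-2\ln p$ and $-2\ln\hat p$. In the first case, (7) gives $\phi_m(u)\le\sqrt2\,\phi_{m^-}(u)/(3\eta)$. In the second, with $x=m/m^+\ge1$, it gives $\phi_m(u)/\phi_{m^+}(u)\le\sqrt x\,2^{1-x}\le2$. By (5), inequality (9) extends to all of $\mathcal M$. Thus $\rho(\hat\theta,\theta)\le C/\sqrt N$.

**Covering.** Let $\xi_1,\dots,\xi_n$ lie within $r$ of $\xi_0$ and be pairwise more than $r/2$ apart. Run the estimator with accuracy $r/4$ and level $1/2$. The events $E_j=\{\rho(\hat\theta,\xi_j)\le r/4\}$ are disjoint, and $E_j$ has probability at least $1/2$ under $\xi_j$. By (4), the divergence of the run under $\xi_j$ from the run under $\xi_0$ is at most $C$. By (2), each $E_j$ has probability at least $1/C$ under $\xi_0$. Hence $n\le C$, and a maximal separated set gives the cover. ∎

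**Corollary 1.** In (5), $\phi_m(u)\le\min\{\sqrt M,u^{-1/2}\}$. Therefore $D(p,p')\le2(\lambda'-\lambda)\sqrt{\min\{M,1/\lambda'\}}$. The choice $m=\min\{M,\lceil1/\lambda'\rceil\}$ gives the reverse bound up to a constant. Finally, $\lambda'\asymp1-p'$ and $\lambda'-\lambda\asymp p-p'$. The relation $T^*\asymp H$ is Lemma 2(a). ∎

### B. Proof of Lemma 2

(a) Estimate links 1 and $i$ with accuracy $g_i/5$ and level $1/20$. The event $D(\hat p_1,\hat p_i)>g_i/2$ has probability at least $0.9$. Under any pair $(\xi,\xi')$ with $p(\xi)\le p(\xi')$, it has probability at most $0.1$. By (2), the expected shot counts form designs with $I\ge\ln(1/0.24)>1$. By Lemma 1, they cost at most $C_1h_i$. Adding these pairs over $i$ gives $T^*\le C_1H$.

For a feasible allocation, take $\xi=\theta_1$ and $\xi'=(A_i,p_1)$. Then (4) gives $1\le C|w_i|g_i^2$, so $T^*\ge H/C$.

If $|w_i|>C_1h_i$, replace $w_i$ by $w'$ and add $w$ to $w_1$, where $(w,w')$ is the pair constructed above. This preserves feasibility and lowers the cost.

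(b) The function $d(u,v)$ is convex in $u$, with derivative $\operatorname{artanh}u-\operatorname{artanh}v$. Hence

$$d(\hat u,v)\ge d(u,v)-C|\hat u-u|\sqrt{d(u,v)}.$$

Fix an admissible pair $(\xi,\xi')$ and let $K\ge1$ be its total divergence from $(\theta,\theta')$. By Cauchy–Schwarz and (4), its total divergence from $(\hat\theta,\hat\theta')$ is at least $K-C\varepsilon\sqrt K\ge K(1-C\varepsilon)$. This proves the claim when $C\varepsilon\le1$, and otherwise the claim is trivial.

(c) Extend $w$ by zero outside $\mathcal M$, and define $n$ through its tails:

$$\sum_{j\ge m}n_j=\Big\lfloor\sum_{j\ge m}w_j\Big\rfloor\qquad(m\ge1).$$

Then $n$ is a finitely supported integer design on $\mathcal M$. The cost of a design is the sum of its tails, so $|n|\le|w|$.

Put $f_0=0$ and $f_m=d(\mu_m(\theta),\mu_m(\xi))$. Summation by parts gives $|K_n-K_w|\le\sum_m|f_m-f_{m-1}|$. This is at most $C$, because $d$ is Lipschitz on $[0,A_{\max}]^2$ and both sequences of means are monotone. ∎

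### C. Proof of Lemma 3

**Median elimination.** We use the procedure of [11] with our estimator. In round $q\ge1$, estimate each remaining link with accuracy $\varepsilon_q=2^{-s}(3/4)^q/6$ and level $2^{-q}/192$. Keep the half, rounded up, with the largest $\hat p$. Stop when one link $z$ remains.

By Markov's inequality, except with probability $2^{-q}/64$, the best remaining link is estimated accurately and fewer than half of the estimates are inaccurate. Then either that link is kept, or an accurately estimated link with at least its $\hat p$ is kept. So the smallest remaining gap grows by at most $2\varepsilon_q$. Hence, with probability at least $63/64$,

$$g_z\le\min_{i\in\mathcal S}g_i+2^{-s}.$$

The cost is at most $Cn4^s\sum_qq(8/9)^q\le CW$.

**Cost and errors of one run.** We attach the phase index to $\mathcal S$, $W$ and $\alpha$, with $\mathcal S_s$ the set at the start of phase $s$. Round $q$ of step 4 has at most $2^{1-q}n$ challengers. So a phase costs at most $C$ times its charge, and a run costs at most $CB$. Over the executed phases,

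$$\sum_sW_s\le B,\qquad\sum_s\alpha_s\le\beta/256.\tag{10}$$

Call the removal of link $i$ *premature* if it occurs in a phase $s\le k_i$. In such a phase, accurate estimates give

$$D(\hat p_z,\hat p_i)\le g_i+2\cdot2^{-s}\le3\cdot2^{-s}.$$

A premature removal therefore requires an inaccurate estimate of $z$ or of $i$. By (10), it has probability at most $\beta/128$ for each $i$. Summing over the confirmations, whose parameters are $\beta/j^2$, proves (a), since any removal of link 1 is premature.

**Progress.** A phase is *reached* if its charge is computed. A reached phase $s$ is *anchored* if $\mathcal S_s$ contains a link with gap at most $2^{-s}$. All phases before an anchored phase are anchored.

Consider an executed anchored phase with $s\ge k_i+4$, so that $g_i>8\cdot2^{-s}$. If median elimination succeeds, then $g_z\le2\cdot2^{-s}$, so $z\ne i$. Accurate estimates then give $D(\hat p_z,\hat p_i)>4\cdot2^{-s}$. Thus link $i$ survives the phase with conditional probability at most $1/64+2/256<1/16$. It follows that

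$$\Pr[s\text{ is anchored},\ i\in\mathcal S_s]\le16^{-(s-k_i-4)_+}.\tag{11}$$

Now let $1\in\mathcal S_s$ and $s\ge k_2+4$. Successful median elimination gives $z=1$. Given an accurate reference estimate, Markov's inequality shows that more than half of the challengers survive round $q$ with probability at most $2^{1-q}/256$. So the run continues past this phase with probability at most $7/256<1/16$, and

$$\Pr[s\text{ is reached},\ 1\in\mathcal S_s]\le16^{-(s-k_2-4)_+}.\tag{12}$$

**Large budgets.** Let $\bar W_s=W_s$ if phase $s$ is reached with $1\in\mathcal S_s$, and let $\bar W_s=0$ otherwise. Put $v_s=\sum_kH_k4^{-|s-k|}$. Since $|\mathcal S_s|\le2|\mathcal S_s\setminus\{1\}|$, inequality (11) gives

$$\mathbb E\bar W_s\le Cv_s,\qquad\sum_s\mathbb E\bar W_s\le CH.\tag{13}$$

Suppose $B\ge H$, so that $v_s\le B$. For every $W>0$ we have $W\ln^+(B/W)\le W\ln(B/v_s)+v_s$. Also,

$$\sum_sv_s\ln\frac B{v_s}\le\sum_{s,k}H_k4^{-|s-k|}\ln\frac{4^{|s-k|}B}{H_k}\le CH\Big(1+\mathrm{Ent}+\ln\frac BH\Big).$$

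Combining these with (12) and (13), the expected total charge of the phases reached with link 1 present is at most

$$C\Big[H\Big(1+\ln\frac1\beta+\mathrm{Ent}+\ln\frac BH\Big)+h_2\ln t\Big].\tag{14}$$

A run that does not return link 1 either removes it or accumulates a charge above $B$ with link 1 present. If (14) is at most $B/16$, this has probability at most $1/128+1/16<1/8$.

**Small budgets.** Let $\pi_t$ be the probability that pilot $t$, if run, does not abort. We claim that

$$\sum_{t:\,2^t\le H}\pi_t\le C.\tag{15}$$

Fix $B=2^t\le H$. Let $U=\{i:4^{k_i}\ge B\}$ be the set of *hard* links, which includes link 1. Put

$$u=|U|,\qquad v=B^{-1}\sum_{i\notin U}4^{k_i}.$$

Let $E$ be the event that the pilot finishes and all its reference estimates are accurate. By (10), $\pi_t\le\Pr[E]+t^{-2}$.

Let $F_i$ count the inaccurate step-4 estimates of link $i$ over a collection of phases, where membership of a phase is known when it starts. Suppose the levels of the counted calls always sum to at most $\sigma$ for each link. For constants $x_i\ge0$,

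$$\mathbb E\exp\Big(\sum_ix_iF_i\Big)\le\exp\Big(\sigma\sum_i(e^{x_i}-1)\Big).\tag{16}$$

Indeed, a call on link $i$ at level $\alpha$ multiplies the exponential by at most $\exp(\alpha(e^{x_i}-1))$ in conditional expectation. Dividing by these factors gives a supermartingale.

*First bound on $\Pr[E]$.* Give link $i$ the weight $x_i=\min\{1,4^{k_i}/B\}$, so the total weight is $u+v$. A link removed after phase $k_i$ contributes $4^{k_i}$ to $W_{k_i}$. By (10), such links have total weight at most 1. The survivor also has weight at most 1. All other links are removed prematurely, so $E$ implies $\sum_ix_iF_i\ge u+v-2$ when all phases are counted. Apply (16) with $\sigma=1/256$ and $e^{x_i}-1\le2x_i$ to get

$$\Pr[E]\le e^{2-(u+v)/2}.\tag{17}$$

*Second bound on $\Pr[E]$.* We show that

$$\Pr[E]\le t^{-2}+Cv.\tag{18}$$

If $u=1$, then $v\ge H/(4B)\ge1/4$ and (18) is trivial. Let $u\ge2$. Every executed phase has $4^s\le B$, so every removal of a hard link is premature. On $E$, hard links therefore receive at least $u-1\ge u/2$ inaccurate estimates. Call a phase *crowded* if $|\mathcal S_s|>2u$. At least $u/4$ of these estimates occur in crowded phases, or at least $u/4$ occur in the other phases.

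For the other phases, use (16) with $\sigma=t^{-8/u}/256$, with $e^{x_i}=e\,t^{8/u}$ on $U$, and with $x_i=0$ elsewhere. The probability of at least $u/4$ inaccurate estimates is at most $e^{eu/256-u/4}t^{-2}\le t^{-2}$.

An executed crowded phase containing a hard link is anchored, and it has $\alpha_s\le2\cdot4^s|\mathcal S_s\setminus U|/B$. By (11), the expected sum of $\alpha_s$ over such phases is at most $Cv$. The expected number of inaccurate estimates of hard links in them is thus at most $Cuv$. Markov's inequality completes the proof of (18).

*Summation.* Bounding a minimum by a geometric mean, (17) and (18) give

$$\pi_t\le2t^{-2}+C\sqrt v\,e^{-(u+v)/4}.$$

The sets $U$ are nested as $t$ varies. Among the indices $t$ with a given $u$, the set $U$ is fixed and $v$ halves at each step. So $\sqrt v\,e^{-v/4}$ sums to at most $C$ over these indices. Summing $e^{-u/4}$ over $u$ proves (15).

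**Proof of (b).** Let $J$ be the number of confirmations started with $2^t\le H$. By (15), $\mathbb EJ\le C$. For $B=2^t>H$,

$$\ln j\le J+\log_2(B/H),\qquad\ln t\le\ln(1+\log_2h_2)+\log_2(B/h_2).$$

Also $x\ln(B/x)\le\sqrt{xB}$ for $x\in\{h_2,H\}$. Hence (14) is at most $B/16$, for both the pilot and the confirmation, once

$$B\ge B_0:=C'\big(\Phi+H\ln(1/\beta)+HJ\big)$$

with $C'$ a large constant. From then on, each iteration ends the search with conditional probability at least $3/4$, while the budget only doubles. So the final budget $B_{\rm end}$ is almost surely finite, and

$$\mathbb EB_{\rm end}\le C\,\mathbb EB_0\le C(\Phi+H\ln(1/\beta)).$$

The total cost is at most $CB_{\rm end}$.

**Proof of (c).** If the returned run has $c=1$, then $\hat H\le\sum_s\bar W_s\le B_{\rm end}$. The case $B_{\rm end}\le H$ therefore contributes at most $H$. By (13), each iteration with $2^t>H$ contributes at most $CH$ in conditional expectation. By Jensen's inequality, the expected number of such iterations is at most $1+\log_2(1+\mathbb EB_{\rm end}/H)$. ∎

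### D. Proof of Lemma 4

In the estimated instance, $c$ is the unique best link and each $i\in G$ has gap at least $r_i/2$. By Lemma 2(a), step 2 is possible and $\hat T\le4C_1\hat H$. (If $G$ is empty, use the zero allocation.) In particular,

$$|w_j|\le8C_1r_j^{-2}\qquad\text{for all }j\in G\cup\{c\}.\tag{19}$$

We take $\ell_0$ large enough that $\ell'\le2\ell$.

(a) Link 1 can be discarded only if $1\in G$, which requires $c\ne1$. Except with probability $\delta/4$, we have $\theta_c\in\mathcal B_c$ and $\theta_1\in\mathcal B_1$. Since $p_c<p_1$, discarding link 1 then requires $Z_c(\theta_c)+Z_1(\theta_1)\ge\ln(8/\delta)$. Conditionally on steps 1–3, the exponential of the left side is a likelihood ratio with mean 1. By Markov's inequality, this event has probability at most $\delta/8$.

(b) Since $\sum_{j\in\mathcal L}r_j^{-2}=2\hat H$, steps 1 and 3 cost at most

$$C\hat H(\gamma^{-2}\ln\ell+\ell/R^2)\le C\hat H\ell^{2/3}.$$

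Step 4 costs at most $\ell'(1+\gamma)\hat T$, so it remains to bound $\mathbb E\hat T$.

Let $G'$ consist of those $i\in G$ for which both $\hat\theta_i$ and $\hat\theta_1$ are accurate. For $i\in G'$, the triangle inequality gives $g_i\ge r_i/4$. So the true instance restricted to $G'\cup\{1\}$ has characteristic cost $T'\le\min\{T^*,16C_1\hat H\}$. By Lemma 2(a), it has a feasible allocation $(w_j^\circ)$ of cost at most $(1+\gamma)T'$ with $|w_j^\circ|\le32C_1r_j^{-2}$ for all $j\in G'\cup\{1\}$.

Thus $\sqrt{|w_j^\circ|}\,\rho(\theta_j,\hat\theta_j)\le C\gamma$. By Lemma 2(b), dividing this allocation by $1-C\gamma$ satisfies the constraints of the estimated instance for all $i\in G'$. For each $i\in G\setminus G'$, add the pair that Lemma 2(a) provides for the estimated instance. This shows that

$$\hat T\le(1+C\gamma)T^*+4C_1\sum_{i\in G\setminus G'}r_i^{-2}.$$

Each link lies in $G\setminus G'$ with probability at most $2/\ell$. Hence $\mathbb E\hat T\le(1+C\gamma)T^*+C\hat H/\ell$. Since $T^*\le C_1H$, part (b) follows.

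(c) Except with probability $4/\ell$, the estimates of links 1 and $i$ in steps 1 and 3 are accurate. Condition on any such outcome of steps 1–3. Since $s_i>k_i$, we have $g_i>r_i$, and so $i\in G$. By (19) and Lemma 2(b), applied from the estimates to the true parameters,

$$I(w_1,w_i;\theta_1,\theta_i)\ge1-C\gamma.$$

For $j\in\{1,i\}$, Lemma 2(c), (4) and (19) give

$$\mathbb EZ_j(\xi)=K_{n_j}(\theta_j,\xi)-K_{n_j}(\theta_j,\hat\theta_j)\ge\ell'K_{w_j}(\theta_j,\xi)-C-C\ell\gamma^2.$$

The constants here do not depend on $C_2$. So for large $C_2$, every pair with $p(\xi)\le p(\xi')$ satisfies

$$\mathbb EZ_1(\xi)+\mathbb EZ_i(\xi')\ge\ell'-C\ell^{3/4}\ge\ln(8/\delta)+2\ell^{3/4}.\tag{20}$$

For $X=\pm1$ we have $\ln(1+Xu)=\frac12\ln(1-u^2)+X\operatorname{artanh}u$. The centered process $Y_j=Z_j-\mathbb EZ_j$ is therefore

$$Y_j(\xi)=\sum(X-\mu_m(\theta_j))\big(\operatorname{artanh}\mu_m(\hat\theta_j)-\operatorname{artanh}\mu_m(\xi)\big),$$

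and $Y_j(\hat\theta_j)=0$. By Hoeffding's lemma and (4), its increments are sub-Gaussian with variance proxy

$$C|n_j|\,\rho(\xi,\xi')^2\le C\ell r_j^{-2}\rho(\xi,\xi')^2.$$

The ball of radius $2Rr_j$ around $\theta_j$ contains $\mathcal B_j$ and $\hat\theta_j$. By Lemma 1, its covering numbers are at most $(CRr_j/\varepsilon)^C$ for $\varepsilon\le2Rr_j$, so its entropy integral is at most $CRr_j$. Apply (3) with $u=\sqrt{\ln\ell}$. Except with probability $2/\ell$,

$$\sup_{\xi\in\mathcal B_j}|Y_j(\xi)|\le CR\sqrt{\ell\ln\ell}\le\ell^{3/4},$$

where the last step holds for $\ell\ge\ell_0$. If this bound holds for both $j=1$ and $j=i$, then (20) shows that link $i$ is discarded. ∎

### E. Proof of Theorem 1

For $\ell<\ell_0$, the theorem follows from Lemma 3. Let $\ell\ge\ell_0$.

**Correctness.** The backup stops almost surely, and hence so does CertiLink. A wrong answer requires that the backup errs, that $\mathtt{Certify}$ discards link 1, or that the last search errs on a set containing link 1. These events have total probability at most $\delta/2+3\delta/8+\delta/8=\delta$.

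**Cost of the main branch.** Let $V$ and $V'$ be the costs of the main and backup branches when each is run alone. Let $c$ be the candidate from the first search, which has expected cost at most $C(H\ln\ell+\Phi)$.

Put $x=\max\{\ell,\Phi/H\}$. By Lemma 3(c),

$$\ell^{2/3}\,\mathbb E[\hat H\mathbf 1\{c=1\}]\le CHx^{2/3}\ln(3x)\le CHx^{3/4}\le C(H\ell^{3/4}+\Phi).$$

With Lemma 4(b), this bounds the expected cost of $\mathtt{Certify}$ on $\{c=1\}$.

By Lemmas 3(a) and 4(c), each $i\ne1$ satisfies $\Pr[c=1,\ i\in\mathcal S']\le9/\ell$. On $\{c=1\}$, link 1 belongs to $\mathcal S'$, so the gaps within $\mathcal S'$ are unchanged. Deleting suboptimal links cannot increase $\Phi$, because the partial derivative of $H\cdot\mathrm{Ent}$ in $H_k$ is $\ln(H/H_k)\ge0$. By Lemma 3(b), the last search therefore contributes at most $C(\ell\cdot9H/\ell+\Phi)\le C\Phi$. Altogether,

$$\mathbb E[V\mathbf 1\{c=1\}]\le T^*\ell+C(H\ell^{3/4}+\Phi).$$

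**Interleaving.** Every executed shot finishes by clock time $\min\{V,V'/\gamma\}$. So the total cost is at most $(1+\gamma)\min\{V,V'/\gamma\}$. The backup is independent of $c$, and $\Pr[c\ne1]\le1/\ell$. Hence

$$\mathbb E[\mathrm{Cost}]\le(1+\gamma)\Big(\mathbb E[V\mathbf 1\{c=1\}]+\frac{\mathbb EV'}{\gamma\ell}\Big)\le T^*\ell+C(H\ell^{3/4}+\Phi),$$

where we used $\mathbb EV'\le C(H\ell+\Phi)$ and $T^*\le C_1H$. ∎

### F. Proof of Theorem 2

We may assume that the expected costs in question are finite.

(a) Let $w_{j,m}$ be the expected number of shots of length $m$ on link $j$, divided by $\ell-\ln2.4$. By (2),

$$\sum_jK_{w_j}(\theta_j,\xi_j)\ge1$$

for every instance $(\xi_j)$ whose unique best link is not link 1. The left side is continuous in $(\xi_j)$ by dominated convergence. So the inequality extends to every instance with $p(\xi_1)\le p(\xi_i)$ for some $i\ne1$. Taking $\xi_j=\theta_j$ for $j\notin\{1,i\}$ shows that the allocation is feasible. Its cost is therefore at least $T^*$.

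(b) Part (a) and Lemma 2(a) give the term $H\ell/C$ for every permutation. For the entropy term, we adapt the argument of [5].

A link with constant $A_i$ can be simulated from one with constant $A_{\max}$: replace the outcome by a fair sign with probability $1-A_i/A_{\max}$. So we may assume that all SPAM constants are equal. We then let the algorithm permute the labels at random before it starts. It now treats labels symmetrically, and its cost equals the average that we wish to bound.

The only further property we use follows from (4), with $\kappa=C$:

> (∗) For $p,p'\in[p_L,p_1]$, an observation of cost $m$ has divergence at most $\kappa m\max\{D(p,p'),D(p',p)\}^2$.

Let $N_i$ be the cost spent on link $i\ne1$, and put $e_i=\kappa\,\mathbb EN_i/h_i$. Let $P$ be the law of the run, and let $Q_i$ be its law when $p_i$ is raised to $p_1$.

*Each link is sampled at its own scale.* Interrupt the run just before $N_i$ would exceed $h_i/(50\kappa)$. The interrupted run has divergence at most $1/50$ between $P$ and $Q_i$. By (2), the probabilities of an event differ by at most $0.1$. By symmetry, the algorithm returns link 1 with $Q_i$-probability at most $1/2$. Under $P$, it does so with probability at least $0.9$. Therefore

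$$P[N_i>h_i/(50\kappa)]\ge0.3,\qquad e_i\ge0.006.\tag{21}$$

*Few scales are cheap.* For each occupied scale $k$, select a link of that scale minimizing $e_i$, and call the minimum $e(k)$. Fix $y\ge1$ and consider the selected links with $e_i\le y$. If there are any, let $j$ be the one with the largest gap. For each such link $i$, (21) and Markov's inequality give

$$P[N_i\in\mathcal I_i]\ge0.2,\qquad\mathcal I_i=\big(h_i/(50\kappa),\ 10yh_i/\kappa\big].$$

Raise $p_i$ to $p_1$ and, if $i\ne j$, also raise $p_j$ to the old value of $p_i$. Since $D(p_i,p_j)\le g_j$, the divergence is at most $2y$. The new instance is that of $Q_j$ with labels $i$ and $j$ exchanged. By symmetry and (2),

$$Q_j[\text{the run stops and }N_j\in\mathcal I_i]\ge e^{-5(2y+\ln2)}\ge e^{-14y}.$$

The selected links have distinct scales, so any number lies in at most $\log_4(500y)+2\le7y$ of the intervals $\mathcal I_i$. Consequently,

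$$|\{k:e(k)\le y\}|\le7ye^{14y}\le e^{17y}.\tag{22}$$

*Entropy.* Grouping the scales by $\lceil e(k)\rceil$, inequality (22) gives $\sum_ke^{-18e(k)}\le C$. By Gibbs' inequality,

$$18\sum_k\frac{H_k}H\,e(k)\ge\mathrm{Ent}-\ln C.$$

Moreover, $\kappa\,\mathbb E[\mathrm{Cost}]\ge\sum_kH_ke(k)$, and this sum is at least $0.006H$ by (21). Combining the two bounds gives

$$\mathbb E[\mathrm{Cost}]\ge H(1+\mathrm{Ent})/(C\kappa).\tag{23}$$

(c) Take $L=2$, equal SPAM constants and $p_1=1$, and symmetrize as above. The function $D(1,\cdot)$ is continuous, since the terms with large $m$ are uniformly small. So for every large $k$ there is an instance with $g_2=2^{-k}$. Let $e(k)$ be the value of $e_2$ on it.

All these instances share the same law $Q_2$. Thus the proof of (22), using only the case $i=j$, applies to this family. Take $y=(\ln K)/18$ with $K$ large. Then some $k\in[K,2K]$ has $e(k)>y$. On one of the two labelings of that instance, the expected cost is at least $h_2y/\kappa$. Since $h_2=4^k$, this is at least $h_2\ln\ln(16h_2)/C$.

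(d) One use of a depolarizing link can be simulated with a coin of bias $p$: keep the qubit on heads, and replace it by the maximally mixed state on tails. Simulating the rest of the protocol classically gives a $\delta$-correct randomized algorithm that observes one coin per transmitted qubit.

For $p,p'\in[p_L,p_1]$, Corollary 1 with $M=\infty$ gives

$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p_{\min}(1-p_1)}\le C\nu\max\{D(p,p'),D(p',p)\}^2.$$

So (∗) holds with $\kappa=C\nu$, and (23) follows as before.

Finally, $p_1<1$ under the hypothesis. Raise $p_i$ slightly above $p_1$, apply (2), and let the excess tend to zero. This gives $\mathbb EN_i\ge h_i(\ell-\ln2.4)/\kappa$. Summing over $i$ and combining with (23) completes the proof. ∎
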